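# The optimal storage factor of mergeable sketches for small Jaccard distances

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperLogLog sketches can serve as signatures for the Jaccard distance. They need more memory than 1-bit minwise hashing, but they can be merged. This paper determines how much of the difference is unavoidable at small distances. We consider all sketches whose states for two sets determine the state for their union. Shared randomness and computation are free, and any compression and any estimator may be used.

For many bits and a large universe of $N$ elements, the least product of size and mean squared error at distances up to $\delta$ is $(H_0+\mathcal O(\delta))\,\delta$ with $H_0=3.257\ldots$, apart from $\mathcal O(\log\log N)$ extra bits. If the cardinality is large and known up to a factor $1\pm\delta$, the optimal constant is $e=2.718\ldots$ instead. The corresponding constants are $8.318$ for HyperLogLog with 6-bit registers and $2$ for 1-bit minwise hashing. The lower bounds follow from two sharp entropy inequalities that hold for every mergeable sketch.

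## 1 Introduction

Estimating the Jaccard distance $D=1-|S_1\cap S_2|/|S_1\cup S_2|$ from short signatures is a basic step in near-duplicate detection [1]. Signatures are commonly compared by their storage factor, which is the number of bits times the variance of the estimate. For 1-bit minwise hashing it is $D(2-D)$ [2], and odd sketches are even better at small distances [3]. Neither method can compute the signature of a union from the signatures of its parts.

The HyperLogLog sketch [4] supports this operation. Ertl [5, Section 6] observed that its registers agree with probability about $1-D/(2\log 2)$ for small $D$. With 6-bit registers this gives a storage factor of about $8.318\,D$. For $D=0.3$ he obtained $1.96$, against $0.51$ for 1-bit minwise hashing, and named mergeability as one benefit bought with the extra memory. HyperMinHash [6] and SetSketch [7] are later mergeable designs for similarity estimation. We ask how small the storage factor of any mergeable sketch can be.

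The known lower bounds do not answer this question. Pagh, Stöckel, and Woodruff [8] treat arbitrary summaries, so their bounds cannot separate mergeable sketches from other signatures. Sharp constants are known for cardinality estimation. Pettie and Wang [9] introduced

$$H_0:=\frac1{\log2}\Bigl(1+\sum_{j=1}^\infty\frac1j\log\bigl(1+\tfrac1j\bigr)\Bigr)=3.25724\ldots \tag{1}$$

as the entropy constant of the Flajolet–Martin sketch [10]. They proved that sketch optimal among *linearizable* sketches, whose states can be decoded cell by cell in a fixed order. Pettie, Wang, and Yin [11] obtained a corresponding bound for martingale estimators. These two papers are the closest earlier work. A recent study of fixed-capacity sketches also assumes linearizability for its tight bound and leaves general merge operations open [12].

Our bounds need no assumption on the merge operation. Let $0<\delta\le1/10$ and $0<\varepsilon\le\delta^3$, and require mean squared error at most $\varepsilon^2$ whenever $D\le\delta$.

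- If all nonempty subsets of a universe of size $N\ge\varepsilon^{-4}$ must be handled, the least expected size is $(H_0+\mathcal O(\delta))\,\delta/\varepsilon^2+\mathcal O(\log\log N)$ bits.
- If $|S_1|$ lies within a factor $1\pm\delta$ of a known $n\in[\varepsilon^{-3},\delta N]$, it is $(e+\mathcal O(\delta))\,\delta/\varepsilon^2$ bits.

We also show that $(1.628\ldots+o(1))\,b$ bits are necessary and sufficient to match $b$ bits of 1-bit minwise hashing at all distances simultaneously, provided that $N\ge b^3$ and $\log\log N=o(b)$.

### 1.1 Outline

Section 2 defines mergeable sketches and describes them under a Poisson model. In Section 3 we derive two inequalities that bound the entropy of a sketch in terms of its state change probability. Section 4 shows that accurate distance estimates require frequent state changes, which gives the lower bounds. Matching sketches are presented in Section 5. Section 6 lists open problems and Section 7 concludes.

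Throughout, $\log$ is the natural logarithm, and all constants in $\mathcal O$-terms are absolute.

## 2 Mergeable sketches

Let $U$ be a universe of $N$ elements and $\omega$ a random seed. The seed contains all hash functions and any other randomness, and it does not count as memory. For each $\omega$, a sketch assigns to every $S\subseteq U$ a state $K(S)$ from a prefix-free set of bit strings. The sketch is *mergeable* if $K(S\cup T)$ is a function of $\omega$, $K(S)$, and $K(T)$. Its *size* is

$$s:=\max_{S\subseteq U}\mathbb E\,|K(S)|,$$

where $|K(S)|$ is the length of the string. This covers both fixed register layouts and compressed representations. Summaries that depend on the insertion order are not covered.

An estimator $\hat D$ is any function of $\omega$, $K(S_1)$, and $K(S_2)$. It may be biased. Its mean squared error is taken over $\omega$ for fixed nonempty sets $S_1$ and $S_2$.

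### 2.1 Absorbed elements

We say that $S$ *absorbs* $x$ if $K(S\cup\{x\})=K(S)$. We will use three properties.

1. Every element of $S$ is absorbed by $S$.
2. Whether $S$ absorbs $x$ depends only on $\omega$, $x$, and $K(S)$.
3. If $S$ absorbs $x$, then so does every $T\supseteq S$.

The second property follows by merging $K(S)$ with $K(\{x\})$. For the third, merge $K(T)$ with both sides of $K(S\cup\{x\})=K(S)$.

### 2.2 Poisson model

Suppose that uniform elements of $U$ are drawn at the points of a unit-rate Poisson process, independently of $\omega$. Let $A_t$ be the set drawn up to time $t$. It contains each element independently with probability $1-e^{-t/N}$.

Let $H(t)$ be the conditional entropy of $K(A_t)$ given $\omega$, measured in nats. Since the states are prefix-free,

$$H(t)\le s\log2\qquad\text{for all }t. \tag{2}$$

Let $X$ be a further independent uniform element. The *state change probability*

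$$v(t):=P(A_t\text{ does not absorb }X)$$

is nonincreasing in $t$. It is the mean of the quantity used by martingale estimators [13, 14]. For $\tau<t$ we also need its conditional version

$$Z(\tau,t):=P(A_t\text{ does not absorb }X\mid\omega,X,A_\tau),\qquad \mathbb E\,Z(\tau,t)=v(t).$$

The elements that are *not* drawn during $(\tau,t]$ form a random subset of $U$ with inclusion probability $p=e^{-(t-\tau)/N}$. Given $\omega$, $X$, and $A_\tau$, the event that defines $Z$ is increasing in this subset, by the third property.

Every increasing event $E$ satisfies $P_{p^\gamma}(E)\le P_p(E)^\gamma$ for $\gamma\ge1$. This classical inequality [15] is proved in Appendix A for completeness. It shows that

$$Z(\tau,t)^{1/(t-\tau)}\ \text{ is nonincreasing in }t\text{ for }t>\tau. \tag{3}$$

## 3 Entropy of mergeable sketches

A state must absorb every element that was inserted. It therefore carries information about an inserted element whenever that element would otherwise have been unlikely to be absorbed. We add up this information over time.

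### 3.1 Derivation of the basic inequality

Fix $t>0$ and divide $(0,t]$ into $L$ slices of length $\Delta=t/L$. Let $R_i$ be the set drawn during the $i$-th slice. Given $\omega$, the state $K=K(A_t)$ is a function of $R_1,\dots,R_L$. The chain rule gives

$$H(t)=\sum_{i=1}^L I(K;R_i\mid\omega,R_1,\dots,R_{i-1}).$$

The $i$-th term is the expected Kullback–Leibler divergence of the distribution of $K$ given $(\omega,R_1,\dots,R_i)$ from its distribution given $(\omega,R_1,\dots,R_{i-1})$.

Assume that $R_i=\{x\}$. The first distribution is then concentrated on the states that absorb $x$. The second gives these states probability $1-Z((i-1)\Delta,t)$, evaluated at $X=x$. Hence the divergence is at least $-\log(1-Z((i-1)\Delta,t))$.

For each $x$, the event $R_i=\{x\}$ has probability at least $\Delta e^{-\Delta}/N$ and is independent of $\omega$ and the earlier slices. All other values of $R_i$ contribute nonnegative terms. With

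$$G(\tau):=\mathbb E\bigl[-\log(1-Z(\tau,t))\bigr]=\sum_{k=1}^\infty\frac{\mathbb E\,Z(\tau,t)^k}{k}$$

we obtain $H(t)\ge e^{-\Delta}\Delta\sum_{i=0}^{L-1}G(i\Delta)$.

The function $G$ is nonnegative. It is continuous on $[0,t)$, because $U$ is finite and $Z(\tau,t)\le e^{-(t-\tau)/N}<1$. Letting $L\to\infty$ and applying Fatou's lemma yields

$$H(t)\ge\int_0^tG(\tau)\,d\tau. \tag{4}$$

### 3.2 Inequality for a wide cardinality range

Define the nodes $t_k:=\tau+k(t-\tau)$ for $k\ge1$. By (3) we have $Z(\tau,t)^k\ge Z(\tau,t_k)$, and so (4) implies

$$H(t)\ge\int_0^t\sum_{k=1}^\infty\frac{v(t_k)}k\,d\tau=t\,v(t)+\sum_{k=2}^\infty\frac1{k(k-1)}\int_t^{kt}v(u)\,du. \tag{5}$$

The interval $[jt,(j+1)t]$ receives total weight $\sum_{k>j}\frac1{k(k-1)}=\frac1j$. This proves our first inequality.

**Theorem 1.** *Every mergeable sketch satisfies, for all $t>0$,*

$$H(t)\ge t\,v(t)+\sum_{j=1}^\infty\frac1j\int_{jt}^{(j+1)t}v(u)\,du.$$

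The first term corresponds to the counting bound for approximate membership testers [16]. The series is the additional cost of supporting further insertions.

As a check, consider a single bit that is set by a fixed fraction $\mu$ of the universe. Here $v(u)=\mu e^{-\mu u}$ and $H(t)=h(q)$, where $q=e^{-\mu t}$ and

$$h(q):=-q\log q-(1-q)\log(1-q)=-q\log q+\sum_{j=1}^\infty\frac{q^j-q^{j+1}}j. \tag{6}$$

The last expression is exactly the right-hand side of Theorem 1, so equality holds. The same calculation, applied to the middle expression in (5), gives the identity

$$\int_0^t\sum_{k=1}^\infty\frac{e^{-\mu t_k}}k\,d\tau=\frac{h(e^{-\mu t})}{\mu}\qquad\text{for all }\mu>0. \tag{7}$$

### 3.3 Inequality for a single cardinality

A sketch designed for one cardinality $\lambda$ may stop changing immediately afterwards. From $v(\lambda)$ alone, Theorem 1 then guarantees only $\lambda v(\lambda)$ nats. To get the sharp bound we examine the entropy at the earlier time $t=\lambda\log2$. We use convexity to move all nodes to $\lambda$.

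For $\tau\in[0,t)$, give the node $t_k$ the weight $e^{-t_k/\lambda}/k$. Let $w(\tau)$ be the total weight and $\bar t(\tau)\ge t$ the weighted mean of the nodes.

The left-hand side of (7) is a Laplace transform that is finite for all $\mu>0$, so it may be differentiated under the integral. We evaluate (7) and its derivative at $\mu=1/\lambda$. Since $h(1/2)=\log2$ and $h'(1/2)=0$, this gives $\int_0^t w\,d\tau=\lambda\log2$ and $\int_0^t w\,\bar t\,d\tau=\lambda^2\log2$. In other words,

$$\int_0^tw(\tau)\,d\tau=\lambda\log2,\qquad\int_0^tw(\tau)\bigl(\bar t(\tau)-\lambda\bigr)\,d\tau=0. \tag{8}$$

Next, define

$$g(r):=e^{r/\lambda}v(r),\qquad\kappa:=\sup_{t\le r<\lambda}\frac{g(\lambda)-g(r)}{\lambda-r}.$$

Since $v$ is nonincreasing and at most $1$, we have $\kappa\le e/\lambda$. Note that $\kappa$ does not depend on $\tau$. We claim that

$$G(\tau)\ge w(\tau)\Bigl(g(\lambda)+\kappa\bigl(\bar t(\tau)-\lambda\bigr)\Bigr). \tag{9}$$

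To prove this, fix $\tau$. For $r\in[t,\lambda]$ and $u\ge t$ put

$$F_r(u):=e^{u/\lambda}\,\mathbb E\,Z(\tau,r)^{\frac{u-\tau}{r-\tau}}.$$

This is a mixture of exponential functions of $u$ and therefore convex. By definition $F_r(r)=g(r)$. Furthermore, (3) gives

$$F_r(\lambda)\ge g(\lambda)\qquad\text{and}\qquad\mathbb E\,Z(\tau,t)^k\ge e^{-t_k/\lambda}F_r(t_k).$$

The second inequality and Jensen's inequality show that

$$G(\tau)\ge\sum_{k=1}^\infty\frac{e^{-t_k/\lambda}}kF_r(t_k)\ge w(\tau)\,F_r(\bar t)\qquad\text{for every }r\in[t,\lambda].$$

If $\bar t\le\lambda$, we choose $r=\bar t$. The definition of $\kappa$ then gives $F_r(\bar t)=g(\bar t)\ge g(\lambda)+\kappa(\bar t-\lambda)$.

If $\bar t>\lambda$, convexity gives for every $r\in[t,\lambda)$

$$F_r(\bar t)\ge F_r(\lambda)+(\bar t-\lambda)\frac{F_r(\lambda)-F_r(r)}{\lambda-r}\ge g(\lambda)+(\bar t-\lambda)\frac{g(\lambda)-g(r)}{\lambda-r},$$

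and we take the supremum over $r$. Thus (9) holds in both cases.

Finally, we insert (9) into (4). The term containing $\kappa$ vanishes by (8), which leaves $H(t)\ge g(\lambda)\,\lambda\log2$. Together with (2) this proves the second inequality.

**Theorem 2.** *Every mergeable sketch satisfies, for all $\lambda>0$,*

$$s\ \ge\ \frac{H(\lambda\log2)}{\log2}\ \ge\ e\,\lambda\,v(\lambda).$$

The single bit with $\mu=1/\lambda$ attains equality. The theorem can also be read in terms of collision probabilities. As $\eta\to0$, the states of $A_\lambda$ and $A_{(1+\eta)\lambda}$ agree with probability $1-a\eta+o(\eta)$, where $a=\lambda v(\lambda)$. A mergeable $b$-bit hash therefore has slope $a\le b/e$, whereas 1-bit minwise hashing has slope $1/2$ with respect to the Jaccard distance.

## 4 Lower bounds for distance estimation

From now on we assume

$$0<\delta\le\tfrac1{10},\qquad0<\varepsilon\le\delta^3. \tag{10}$$

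A sketch with estimator $\hat D$ is called *accurate at cardinality $t$* if $\mathbb E(\hat D-D)^2\le\varepsilon^2$ for all pairs with $D\le\delta$ and $\bigl||S_1|-t\bigr|\le\delta t$. The proofs in this section use only pairs with $S_1\subseteq S_2$.

### 4.1 Required state change probability

Assume accuracy at some $t\in[\varepsilon^{-3},\delta N]$. Clipping $\hat D$ to $[0,\delta]$ preserves accuracy, so we assume that this has been done.

We construct a random pair of sets, independent of $\omega$. The size of $A_t$ has mean in $[(1-\delta/2)t,t]$ and variance at most $t$. By Chebyshev's inequality, the condition $\bigl||A_t|-t\bigr|\le\delta t$ fails with probability at most $4/(\delta^2t)\le\delta$. Let $S_1$ be distributed as $A_t$ given this condition, and let $W$ be the set of elements not absorbed by $S_1$. Then

$$\mathbb E|W|\le\frac{N\,v(t)}{1-\delta},\qquad\gamma:=\frac{|S_1|}{N-|S_1|}\le(1+3\delta)\frac tN.$$

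Independently, draw $\theta\in[\delta-\delta^2,\delta]$ with density

$$q(\theta)=\frac2{\delta^2}\sin^2\frac{\pi(\delta-\theta)}{\delta^2}.$$

The Fisher information of this density is $I_q=4\pi^2/\delta^4\le4\pi^2\delta^2/\varepsilon^2$. Let $R$ contain each element of $U\setminus S_1$ independently with probability $\theta\gamma$, and put $S_2:=S_1\cup R$.

We first show that $\hat D$ is a good estimator for $\psi(\theta):=\theta/(1+\theta)$. The Jaccard distance is $D=\psi(\xi)$ with $\xi:=|R|/|S_1|$. Given $\theta$ and $S_1$, the variable $\xi$ has mean $\theta$ and variance at most $2\delta/t$. Since $\psi$ is 1-Lipschitz, $\mathbb E(D-\psi(\theta))^2\le2\delta/t$.

The event $D>\delta$ requires $\xi>\delta+\delta^2$ and therefore has probability at most $2/(\delta^3t)$. On this event $|\hat D-\psi(\theta)|\le\delta$. On its complement we use accuracy and the triangle inequality. As $1/t\le\varepsilon^2\delta^3$, we get

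$$\mathbb E\bigl(\hat D-\psi(\theta)\bigr)^2\le\Bigl(\varepsilon+\sqrt{2\delta/t}\Bigr)^2+\frac2{\delta t}\le(1+\mathcal O(\delta))\,\varepsilon^2. \tag{11}$$

On the other hand, the elements of $R\setminus W$ are absorbed by every superset of $S_1$. Hence $K(S_2)=K(S_1\cup(R\cap W))$, and $\hat D$ is a function of the observation $(\omega,S_1,R\cap W)$.

Only the last component depends on $\theta$. Given the first two, it consists of $|W|$ independent Bernoulli trials with success probability $\theta\gamma$. The Fisher information of the observation is therefore

$$I(\theta)=\mathbb E\,\frac{|W|\,\gamma}{\theta(1-\theta\gamma)}\le(1+\mathcal O(\delta))\frac{t\,v(t)}\delta. \tag{12}$$

For a smooth family and a smooth prior density that vanishes at the ends of its interval, the van Trees inequality [17] states that every estimator satisfies

$$\mathbb E\bigl(\hat D-\psi(\theta)\bigr)^2\ge\frac{(\mathbb E\,\psi'(\theta))^2}{\mathbb E\,I(\theta)+I_q}.$$

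Here $\psi'(\theta)\ge(1+\delta)^{-2}$. Inserting (11), (12), and the bound on $I_q$ gives

$$t\,v(t)\ge(1-\mathcal O(\delta))\frac\delta{\varepsilon^2}. \tag{13}$$

### 4.2 Required size

For a single cardinality, (13) can be inserted directly into Theorem 2.

Now assume accuracy at all cardinalities and $N\ge\varepsilon^{-4}$. Put $t=\varepsilon^{-3}$ and $L=\lfloor\delta^{-2}\rfloor$. Then $Lt\le\delta N$, so (13) holds throughout $[t,Lt]$. The first $L-1$ terms of the series in Theorem 1 give

$$s\log2\ge(1-\mathcal O(\delta))\frac\delta{\varepsilon^2}\Bigl(1+\sum_{j=1}^{L-1}\frac1j\log\bigl(1+\tfrac1j\bigr)\Bigr).$$

The omitted part of the series (1) is at most $\sum_{j\ge L}j^{-2}=\mathcal O(\delta^2)$. We have obtained both lower bounds.

**Theorem 3.** *Assume (10), and consider any mergeable sketch with any estimator.*

*(a) If it is accurate at one cardinality $n\in[\varepsilon^{-3},\delta N]$, then $s\ge(e-\mathcal O(\delta))\,\delta/\varepsilon^2$.*

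*(b) If it is accurate at all cardinalities and $N\ge\varepsilon^{-4}$, then $s\ge(H_0-\mathcal O(\delta))\,\delta/\varepsilon^2$.*

## 5 Sketches that attain the bounds

The equality cases in Section 3 suggest using bit arrays. For a wide cardinality range we take a compressed Flajolet–Martin sketch, as in [9, 18]. We draw its bit rates from a Poisson process, in the manner of the beta–Bernoulli process [19], because this makes the analysis exact for all cardinalities. The construction is idealized, and we make no claim about its running time.

### 5.1 Estimation algorithm

Fix $c>1$. The seed contains the points $\mu_j$ of a Poisson process on $(0,\infty)$ with intensity $c\,d\mu/\mu$. For every $x\in U$ and every $j$, it also contains an independent bit $\beta_{xj}$ that equals $1$ with probability $1-e^{-\mu_j}$.

A set $S$ is represented by the pattern $B_j(S):=\max_{x\in S}\beta_{xj}$, which is all zero for the empty set. Patterns are merged by bitwise OR. Section 5.3 encodes them as finite strings.

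> **Algorithm 1** (Jaccard distance estimation)
>
> $Y_1\gets|\{j: B_j(S_1)=0,\ B_j(S_2)=1\}|$
>
> $Y_2\gets|\{j: B_j(S_1)=1,\ B_j(S_2)=0\}|$
>
> **return** $\hat D=2-(1-1/c)^{Y_1}-(1-1/c)^{Y_2}$

### 5.2 Estimation error

Let $n_i=|S_i|\ge1$, $u=|S_1\cup S_2|$, and $\rho_i=n_i/u$, so that $D=2-\rho_1-\rho_2$. A point $\mu$ contributes to $Y_i$ with probability $e^{-n_i\mu}-e^{-u\mu}$, and it never contributes to both counts. By the marking theorem for Poisson processes [20], $Y_1$ and $Y_2$ are independent Poisson variables with means

$$c\int_0^\infty\frac{e^{-n_i\mu}-e^{-u\mu}}\mu\,d\mu=c\log\frac1{\rho_i}.$$

Hence $\mathbb E\,z^{Y_i}=\rho_i^{\,c(1-z)}$. The choice $z=1-1/c$ shows that $\hat D$ is unbiased.

The choice $z=(1-1/c)^2$, together with $y^{1/c}-1\le(y-1)/c$, gives

$$\operatorname{Var}\hat D=\sum_{i=1}^2\rho_i^2\bigl(\rho_i^{-1/c}-1\bigr)\le\frac1c\sum_{i=1}^2\rho_i(1-\rho_i)\le\frac{D(2-D)}{2c}.$$

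The last step uses $(1-\rho_1)^2+(1-\rho_2)^2\ge D^2/2$.

### 5.3 Memory footprint

Given the points $\mu_j$, let $Q_t$ be the product distribution under which bit $j$ is zero with probability $e^{-t\mu_j}$. Put $M=\lceil(c+1)\log N\rceil$. Let $Q$ be the uniform mixture of the $M+1$ distributions $Q_t$ with $t=(1+1/c)^i$, $0\le i\le M$, and the point mass at the all-zero pattern.

By Kraft's inequality, the patterns $B$ of positive mass have a prefix-free code with lengths $\lceil-\log_2Q(B)\rceil$. The state of the sketch is the code word of its pattern.

For a set of size $n\ge1$, choose a grid value $t\in[n,(1+1/c)n]$. Averaging over the Poisson process gives

$$\mathbb E[-\log Q_t(B)]=c\int_0^\infty\Bigl(t\mu e^{-n\mu}-(1-e^{-n\mu})\log(1-e^{-t\mu})\Bigr)\frac{d\mu}\mu\le1+c\int_0^\infty h(e^{-\mu})\frac{d\mu}\mu.$$

Here we replaced $t$ by $n$. This lowers the first term by $c(t-n)/n\le1$ and can only raise the second.

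Termwise integration of (6) shows that the last integral equals $H_0\log2$. In particular, the patterns of all subsets of $U$ have positive mass almost surely. Mixing and rounding add at most $\log_2(M+2)+1$ bits. This completes the proof of the following result.

**Theorem 4.** *For all $c>1$ and $N\ge2$ there is a mergeable sketch of size*

$$s\le H_0c+\log_2\bigl((c+1)\log N+3\bigr)+3$$

*for which Algorithm 1 is unbiased and has variance at most $D(2-D)/(2c)$ for every pair of nonempty sets.*

### 5.4 Known cardinality

If the cardinality is known to be close to $n$, an uncompressed array of $m$ bits suffices. Every element sets every bit independently with probability $1-e^{-1/n}$.

Let $\hat p_0$, $\hat p_1$, and $\hat p_2$ be the fractions of positions at which the two arrays read $00$, $01$, and $10$. Linear counting with inclusion–exclusion [21] gives the estimate $f(\hat p_0,\hat p_1,\hat p_2)$, where

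$$f(p_0,p_1,p_2):=\frac{\log(1+p_1/p_0)+\log(1+p_2/p_0)}{\log(1/p_0)}. \tag{14}$$

We clip the estimate to $[0,1]$ and return $0$ if it is undefined. Appendix B shows that $m=(e+\mathcal O(\delta))\,\delta/\varepsilon^2$ bits make this sketch accurate at cardinality $n$.

### 5.5 Results

Section 5.4 matches Theorem 3(a). Theorem 4 with $c=\delta/\varepsilon^2$ matches Theorem 3(b), because $c\ge\delta^{-5}$ implies $\log c=\mathcal O(\delta c)$.

Finally, consider the guarantee $\mathbb E(\hat D-D)^2\le D(2-D)/b$ of 1-bit minwise hashing with $b$ bits. Theorem 4 provides it with $c=b/2$. Conversely, it implies accuracy at all cardinalities for $\delta=(2/b)^{1/5}$ and $\varepsilon=\delta^3$. These values satisfy $\varepsilon^{-4}\le b^3$, so Theorem 3(b) applies for large $b$ and $N\ge b^3$.

**Theorem 5.** *The least size of a mergeable sketch is*

*(a) $(e+\mathcal O(\delta))\,\delta/\varepsilon^2$ for accuracy at a given cardinality $n\in[\varepsilon^{-3},\delta N]$, assuming (10);*

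*(b) $(H_0+\mathcal O(\delta))\,\delta/\varepsilon^2+\mathcal O(\log\log N)$ for accuracy at all cardinalities, assuming (10) and $N\ge\varepsilon^{-4}$;*

*(c) $\tfrac12H_0\,b+\mathcal O(b^{4/5}+\log\log N)$ for mean squared error at most $D(2-D)/b$ on all pairs of nonempty sets, assuming that $b$ is sufficiently large and $N\ge b^3$.*

Table 1 compares the resulting storage factors. The first two rows and the last row follow from the formulas in [5], which use a linear approximation of the collision probability for HyperLogLog.

**Table 1:** Storage factors in the limit of many bits.

| signature | mergeable | small $D$ | $D=0.3$ |
|---|---|---|---|
| 32-bit minwise hashing | yes | $32\,D$ | $6.72$ |
| HyperLogLog, 6-bit registers | yes | $8.318\,D$ | $1.96$ |
| optimum, all cardinalities | yes | $3.257\,D$ | at most $0.831$ |
| optimum, known cardinality | yes | $2.718\,D$ | – |
| 1-bit minwise hashing | no | $2\,D$ | $0.51$ |

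At small distances and over a wide cardinality range, the HyperLogLog figure can thus be improved by a factor of $2.55\ldots$ and no more. Much of this gain comes from compression. A HyperLogLog register has about $2.83$ bits of entropy [18], which corresponds to $3.93\,D$. Even knowing the cardinality in advance does not let a mergeable sketch reach 1-bit minwise hashing.

## 6 Future work

Theorem 5(a) and (b) are sharp as $\delta\to0$, and Theorem 5(c) is sharp for a guarantee over all distances. We have not determined the optimum at a single moderate distance such as $D=0.3$.

Theorems 1 and 2 need no linearizability, but they do not settle the conjecture of Pettie and Wang [9] on cardinality estimation. That would also require sharp control of the Fisher information of a single state.

It would also be useful to know whether summaries that depend on the order of insertions and merges can beat the constants $e$ and $H_0$. A practical question is how closely Theorem 4 can be approached with constant-time insertions.

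## 7 Conclusion

We have determined the memory cost of mergeability for Jaccard distance estimation at small distances, for large sketches and universes. The optimal storage factor is asymptotically $H_0D$ over a wide cardinality range and $eD$ at a known large cardinality. Both values are attained by bit arrays, compressed in the first case. The lower bounds hold for every merge operation, every prefix-free encoding, and every estimator.

## A Inequality for increasing events

We prove $P_{p^\gamma}(E)\le P_p(E)^\gamma$ by induction on the size of the ground set. For an empty ground set the two sides are both $0$ or both $1$.

Otherwise, fix an element. Let $x\ge y$ be the conditional probabilities of $E$ under $P_p$, given that the element is present or absent, respectively. By the induction hypothesis it suffices to show

$$p^\gamma x^\gamma+(1-p^\gamma)\,y^\gamma\le\bigl(px+(1-p)y\bigr)^\gamma.$$

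The two sides agree at $x=y$. Their derivatives with respect to $x$ are $\gamma p\,(px)^{\gamma-1}$ and $\gamma p\,(px+(1-p)y)^{\gamma-1}$. The first is at most the second, which proves the claim.

## B Error of the bit array estimator

Let $D\le\delta$ and $\bigl||S_1|-n\bigr|\le\delta n$, and define $n_1$, $n_2$, and $u$ as in Section 5.2. The $m$ positions are independent. They read $00$, $01$, and $10$ with probabilities

$$p_0=e^{-u/n},\qquad p_i=p_0\bigl(e^{(u-n_i)/n}-1\bigr)\quad(i=1,2).$$

Since $(u-n_1)+(u-n_2)=Du$, the function (14) satisfies $f(p)=D$ exactly.

Moreover, $1-\delta\le u/n\le(1+\delta)/(1-\delta)$. This implies $p_0\in[0.29,0.41]$ and

$$p_1+p_2\le(1+\mathcal O(\delta))\frac\delta e,\qquad\partial_0f(p)=\mathcal O(\delta),\qquad\partial_if(p)=\frac1{(p_0+p_i)\log(1/p_0)}=e+\mathcal O(\delta)\quad(i=1,2).$$

We claim that

$$|\hat D-D|\le|\nabla f(p)\cdot(\hat p-p)|+\mathcal O(\|\hat p-p\|^2).$$

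For $\|\hat p-p\|\le0.1$ this follows from Taylor's theorem, as clipping cannot increase the error. Otherwise it follows from $|\hat D-D|\le1$.

The linear term has second moment at most

$$\frac1m\sum_{i=0}^2p_i\,(\partial_if(p))^2\le\frac{(e+\mathcal O(\delta))\,\delta}m,$$

and $\mathbb E\|\hat p-p\|^4=\mathcal O(m^{-2})$. Therefore

$$\sqrt{\mathbb E(\hat D-D)^2}\le\sqrt{\frac{(e+\mathcal O(\delta))\,\delta}m}+\mathcal O\Bigl(\frac1m\Bigr).$$

Take $m=\lceil(e+C\delta)\,\delta/\varepsilon^2\rceil$. By (10), $1/m\le\delta^2\varepsilon/(e+C\delta)$. Hence the right-hand side is at most $\varepsilon$ if the absolute constant $C$ is large enough.
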